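# The Limits of Estimation and Comparison of Misspecified Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood built from the exponentially tilted empirical likelihood orders conditional moment models by a Kullback–Leibler divergence. We determine when this ordering can be learned by any method. The moment functions are bounded, there are $d$ continuous conditioning variables, and the tilting function has Hölder smoothness $s$. The product of the design density and the conditional second moment matrix has spectrum in $[a,b]$, but need not be continuous. If $s<d/4$, two models can both be detectably false and still be impossible to rank. Suppose that the larger divergence is of order $n^{-\gamma}$, with $\gamma$ strictly between $\gamma_{k+1}$ and $\gamma_k=2sk/\{4s+(k-1)d\}$. Then the models can be ranked whenever the ratio of their divergences exceeds an explicit Chebyshev constant $R_k$, and we exhibit a pair of models for which no smaller ratio suffices. The constants decrease from $R_2=b/a$ to one. Under further smoothness conditions we obtain, up to factors $n^{o(1)}$, the smallest resolvable gap at larger levels of misspecification and the minimax rate $n^{-\min\{1/2,\,2s/d\}}$ for the pseudo-true value.

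## 1 Introduction

Suppose that two conditional moment (CM) models of the form
$$
\mathbf E^P[\rho(X,\theta)\mid Z]=0,\qquad \theta\in\Theta, \tag{1.1}
$$
are fitted to the same random sample, and that neither need be true. Which is closer to the truth? Chib, Shin and Simoni (2022) give a Bayesian answer. They expand (1.1) into a growing number of unconditional moments and form the exponentially tilted empirical likelihood (ETEL) of Schennach (2005, 2007). They show that the marginal likelihood eventually selects the model with the smaller Kullback–Leibler divergence, and they prove a Bernstein–von Mises (BvM) theorem around the pseudo-true value. These results hold at a fixed distribution, under a high-level condition on the ETEL. They do not say how far apart two models must be before $n$ observations can order them.

We answer this question for bounded moment functions and an $s$-smooth tilting function of $Z\in[0,1]^d$. As is usual in the sieve literature, the density of $Z$ and the conditional variance are restricted only by upper and lower bounds. These place the eigenvalues of the second moment matrix of the expanded moments in an interval $[a,b]$.

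One might expect that two models can be ranked as soon as their misspecification can be detected. This is true if $s\ge d/4$, and false if $s<d/4$. For $k\ge2$ put
$$
\gamma_k=\frac{2sk}{4s+(k-1)d},\qquad 
R_k=\left(\frac{1+\omega^{k-1}}{1-\omega^{k-1}}\right)^2,\qquad 
\omega=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}. \tag{1.2}
$$
Misspecification becomes detectable at divergence $n^{-\gamma_2}$. When $s<d/4$, the exponents $\gamma_k$ decrease to $2s/d$. Our main result, Theorem 4.1, concerns divergences of order $n^{-\gamma}$ with $\gamma_{k+1}<\gamma<\gamma_k$. Any two models can then be ranked if the ratio of their divergences exceeds $R_k$. For a pair of models that differ only in their conditioning variables, no rule does better than a coin toss, in the worst case, at any smaller ratio. The critical ratio is therefore a staircase with infinitely many steps, and the position and height of every step are explicit. Table 1 gives an instance.

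| $\gamma$ | $>2/5$ | $(3/8,\,2/5)$ | $(4/11,\,3/8)$ | $(5/14,\,4/11)$ | $\cdots$ | $(0,\,1/3)$ |
|---|---|---|---|---|---|---|
| critical ratio | $\infty$ | $9$ | $25/9$ | $81/49$ | $\cdots$ | $1$ |

*Table 1: The critical ratio for $s=2$, $d=12$ and $b/a=9$.*

For larger misspecification it is the difference of the divergences that matters. Under one more smoothness condition, Theorem 4.2 gives the exponent of the smallest resolvable difference. At a fixed level of misspecification this exponent is $\min\{1/2,2s/d\}$. If the divergence is smooth in $\theta$ and has a well separated minimum, the same exponent governs the pseudo-true value (Theorem 5.1). In particular, when $s<d/4$ there are CM models for which no posterior contracts uniformly at the rate $n^{-1/2}$ around that value.

The comparison of misspecified models goes back to Vuong (1989). Ai and Chen (2007) and Liao and Shi (2020) treat sieve estimation and testing under misspecification, and Chib, Shin and Simoni (2018, 2026) study ETEL Bayes factors for unconditional moments. These papers analyze particular procedures. The detection exponent $\gamma_2$ is familiar from specification testing (Ingster, 1993; Horowitz and Spokoiny, 2001; Guerre and Lavergne, 2002), and the elbow at $s=d/4$ from functional estimation (Bickel and Ritov, 1988; Birgé and Massart, 1995). For bilinear functionals, such as an expected conditional covariance, the role of a rough design was identified by Robins et al. (2008). The exponent $2s/d$ appears in that literature (Newey and Robins, 2018; McClean et al., 2024), and we claim no priority for it in bilinear problems. The ETEL divergence is not bilinear, and is defined through an implicit function of the conditional distribution.

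The work closest to Theorem 4.1 is Kong and Valiant (2018). They estimate the explained variance of a linear model with more regressors than observations, using U-statistics for a polynomial approximation to the inverse covariance matrix. Our statistic in Section 3.2 applies their idea to expanded moments. Their upper and lower bounds agree up to unspecified constants, whereas our concern is the exact constant on each step. Our lower bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019) with conditioning on cell membership (Birgé and Massart, 1995; Robins et al., 2009). The bias correction in Section 3.3 is the split-sample Taylor estimator studied by Koltchinskii and Li (2023).

Section 2 describes the setting. Section 3 constructs estimators of the divergence, and Section 4 gives the results on model comparison. Section 5 treats the pseudo-true value and marginal likelihoods, and Section 6 concludes. All proofs are in the appendices.

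## 2 Setting and Motivation

We observe $n$ independent draws from $P$. A model consists of a conditioning vector $Z\in[0,1]^d$, a closed cube $\Theta\subset\mathbb R^{d_\theta}$, and a known vector of functions $\rho=\rho(X,\theta)$. Let $f$ be the density of $Z$, and let $\Sigma_\theta(z)=\mathbf E[\rho\rho'\mid Z=z]$.

The *tilting function* $\lambda_\theta(z)$ is the solution of
$$
\mathbf E\big[\rho\, e^{\lambda_\theta(z)'\rho}\mid Z=z\big]=0. \tag{2.1}
$$
Let $Q_\theta$ have $P$-density proportional to $e^{\lambda_\theta(Z)'\rho}$. Every $Q$ that satisfies (1.1) at $\theta$ has
$$
\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q_\theta)-\log\mathbf E e^{\lambda_\theta'\rho},
$$
so $Q_\theta$ is the information projection of $P$ on the model at $\theta$. Define
$$
D(\theta)=\mathrm{KL}(P\|Q_\theta)=\log\mathbf E\,e^{\lambda_\theta(Z)'\rho}-\mathbf E[\lambda_\theta(Z)'\rho],
\qquad D=\min_{\theta\in\Theta}D(\theta). \tag{2.2}
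$$
We call $D$ the *divergence* of the model, and a minimizer $\theta_\circ$ its *pseudo-true value*. The function $D(\theta)$ is the limit of the criterion of Chib, Shin and Simoni (2022) as the number of expanded moments grows (Lemma A.2).

Let $\ell=\lceil s\rceil-1$. The Hölder norm $\|\cdot\|_s$ bounds the derivatives up to order $\ell$, together with the $(s-\ell)$-Hölder constants of the derivatives of order $\ell$.

**Assumption 2.1.** For known constants $0<a<b$, $s>0$ and $C_0$, and all $\theta,\theta'\in\Theta$:

(a) $|\rho|\le C_0$ and $f\le C_0$;

(b) the eigenvalues of $f(z)\Sigma_\theta(z)$ lie in $[a,b]$;

(c) equation (2.1) has a solution with $\|\lambda_\theta\|_s\le C_0$;

(d) $|D(\theta)-D(\theta')|\le C_0|\theta-\theta'|$.

Part (b) corresponds to the eigenvalue conditions of Donald, Imbens and Newey (2003). Neither $f$ nor $\Sigma_\theta$ has to be continuous, and $\theta_\circ$ need not be unique.

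Our positive results hold for all models that satisfy the stated assumptions. The matching negative results already hold for the following pair.

**Example 1 (Comparing conditioning variables).** Let $Y\in\{-1,1\}$ and $Z_1,Z_2\in[0,1]^d$. For $j=1,2$, model $M_j$ is
$$
\mathbf E\left[\frac{Y-\theta}{\sqrt{1+\theta^2}}\,\Big|\,Z_j\right]=0,\qquad |\theta|\le\bar\theta,
$$
where $\bar\theta$ is a small absolute constant. The denominator only normalizes $\Sigma_\theta$. This is the simplest version of the question of which of two instruments is closer to being valid.

In statements about Example 1 we take $a<1<b$, which for any given $b/a$ is a choice of scale for $\rho$. We also take the constants that bound norms in our assumptions to be sufficiently large.

## 3 Estimating the Divergence

### 3.1 Expanded moment conditions

Divide $[0,1]^d$ into $K$ congruent cubes, called cells. On each cell take a basis of the polynomials of degree at most $\ell$ that is orthonormal for Lebesgue measure, and stack these functions in $q^K(z)$. Set
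$$
g=\rho(X,\theta)\otimes q^K(Z),\qquad \mu=\mathbf E g,\qquad \Omega=\mathbf E gg'.
$$
Then $|g|^2\le CK$. The matrix $\Omega$ is block diagonal, and its eigenvalues lie in $[a,b]$ by Assumption 2.1(b).

Both estimators below are made uniform in $\theta$ in the same way. Let $\Theta_n$ be a regular grid of mesh of order $1/n$. Split the sample into $B=\lceil8(d_\theta+2)\log n\rceil$ groups. For each $\theta\in\Theta_n$, compute an estimate from every group and take the median. Finally, minimize this median over $\Theta_n$.

### 3.2 Small misspecification

When $D(\theta)$ is small it is close to $\frac12\mu'\Omega^{-1}\mu$. The values of $K$ that we need can be far larger than $n$, and then the sample version of $\Omega$ cannot be inverted. Polynomials in $\Omega$ can still be estimated without bias.

Let $T_j$ be the Chebyshev polynomial of degree $j$. Define the number $\epsilon_k$ and the polynomial $p_k$, of degree $k-2$, by
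$$
\frac1{\epsilon_k}=T_{k-1}\Big(\frac{a+b}{b-a}\Big),\qquad 
1-xp_k(x)=\epsilon_k\,T_{k-1}\Big(\frac{a+b-2x}{b-a}\Big). \tag{3.1}
$$
Then $|1-xp_k(x)|\le\epsilon_k$ on $[a,b]$. Since $(a+b)/(b-a)=(\omega+\omega^{-1})/2$, we also have $R_k=(1+\epsilon_k)/(1-\epsilon_k)$.

The average of
$$
(g_{i_1}'g_{i_2})(g_{i_2}'g_{i_3})\cdots(g_{i_{j-1}}'g_{i_j}) \tag{3.2}
$$
over distinct indices is unbiased for $\mu'\Omega^{j-2}\mu$. A linear combination of these averages, with $2\le j\le k$, is thus unbiased for
$$
U(\theta)=\tfrac12\,\mu'p_k(\Omega)\mu .
$$
Choose $K$ so that $K^{-2s/d}\asymp n^{-\min\{\gamma_2,\gamma_k\}}$. Let $\widehat D_k(\theta)$ be the median of the groupwise unbiased estimates, and let $\widehat D_k$ be its minimum over $\Theta_n$.

**Theorem 3.1.** *Let $k\ge2$ and $0<\gamma<\min\{\gamma_2,\gamma_k\}$. Uniformly over distributions that satisfy Assumption 2.1 and $D\le2n^{-\gamma}$, with probability tending to one,*
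$$
(1-\epsilon_k)D-o(n^{-\gamma})\le\widehat D_k\le(1+\epsilon_k)D+o(n^{-\gamma}).
$$

### 3.3 Arbitrary misspecification

When $D$ is not small, the quadratic approximation fails. Moreover, (2.2) is not stationary in $\lambda_\theta$, so the sieve bias involves a second function.

**Assumption 3.1.** For all $\theta\in\Theta$, $\|\alpha_\theta\|_s\le C_0$, where
$$
\alpha_\theta(z)=\mathbf E[\rho\rho'e^{\lambda_\theta'\rho}\mid Z=z]^{-1}\,\mathbf E[\rho\mid Z=z].
$$

Put $\gamma_*=\min\{\gamma_2,\,2s/d\}$. This equals $2s/d$ if $s\le d/4$, and $4s/(4s+d)$ otherwise.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there is an estimator $\widehat D(\cdot)$ with the following property. Uniformly over distributions that satisfy Assumptions 2.1 and 3.1, with probability tending to one,*
$$
|\widehat D(\theta)-D(\theta)|\le C\sqrt{\frac{D(\theta)\log n}{n}}+n^{-\gamma_*+\eta}\qquad\text{for all }\theta\in\Theta_n .
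$$
*The same bound, with $D$ in place of $D(\theta)$, holds for $\min_{\Theta_n}\widehat D(\theta)$.*

The estimator solves the tilting problem in each cell and then removes the bias of the solution to a high order. This allows $K$ to be as large as $n^{1-\eta}$.

## 4 Model Comparisons

Consider two models with divergences $D_1$ and $D_2$. Their moment functions, parameters and conditioning variables may differ, but they share the constants $(d,s,a,b)$. Write $D_{\max}$ and $D_{\min}$ for the larger and the smaller divergence. Let $\mathcal P(\delta)$ be the set of distributions under which both models satisfy Assumption 2.1 and $\delta\le D_{\max}\le2\delta$.

**Definition 4.1.** The models *can be ranked* on a sequence of sets of distributions if some rule selects the model with the smaller divergence with probability tending to one, uniformly over these sets. They *cannot be ranked* if the worst-case error probability of every rule, randomized or not, is at least $1/2-o(1)$.

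### 4.1 The critical ratio

Define
$$
R(\gamma)=
\begin{cases}
\infty, & \gamma>\gamma_2,\\
R_k, & \gamma_{k+1}<\gamma<\gamma_k,\quad k\ge2,\\
1, & 0<\gamma<\gamma_* .
\end{cases}
$$
The middle case occurs only when $s<d/4$.

**Theorem 4.1 (Critical ratio).** *Fix $\gamma$ in one of these ranges and $R>1$, and let*
$$
\mathcal Q_n=\{P\in\mathcal P(n^{-\gamma}):\ D_{\max}\ge R\,D_{\min}\}.
$$

*(a) If $R>R(\gamma)$, any two models can be ranked on $\mathcal Q_n$.*

*(b) If $R<R(\gamma)$, the models of Example 1 cannot be ranked on $\mathcal Q_n$.*

The steps have a simple origin. A divergence of size $\delta$ can be spread over $K\asymp\delta^{-d/(2s)}$ cells, and on the staircase most of these cells are empty. Two observations in one cell are enough to reveal misspecification. However, pairs sample a cell in proportion to the square of its density, so they weight the cells incorrectly. Cells with $k$ observations allow the weights to be corrected by a polynomial of degree $k-2$. There are about $K(n/K)^k$ such cells, and each carries a signal of size $\delta$. They become informative when $K(n/K)^k\delta^2\to\infty$, that is, when $\delta\gg n^{-\gamma_k}$.

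The proof of (b) has three steps. First, we draw the cell densities from the extremal points of the Chebyshev polynomial, and make each model false on alternate extremal points. Second, we show that exchanging the two models does not change the distribution of any cell with at most $k$ observations. Third, we show that the ratio of the two divergences can be brought arbitrarily close to $R_k$.

**Remark 4.1.** Either a rough design or a rough variance produces the staircase. In the proof of (b), the conditional distribution of $Y$ is smooth and only $f$ is rough. Appendix B.4 gives the same lower bound for a variant of Example 1 with a known uniform design and a rough conditional variance. Conversely, if $f\Sigma_\theta$ has a known modulus of continuity, then every $R>1$ suffices for all $0<\gamma<\gamma_2$ (Appendix A.2).

### 4.2 The critical gap

For $\gamma<\gamma_*$ one can ask the finer question of how small the difference of the divergences may be.

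**Theorem 4.2 (Critical gap).** *Let $0\le\gamma<\gamma_*$, let $\delta_0>0$ be a sufficiently small constant, and put*
$$
\zeta(\gamma)=\min\Big\{\frac{1+\gamma}2,\ \frac{4s}{4s+d},\ \frac{2s}d\Big\}.
$$
*Let $\mathcal Q_n$ consist of the $P\in\mathcal P(\delta_0n^{-\gamma})$ under which both models satisfy Assumption 3.1 and $D_{\max}-D_{\min}\ge n^{-\zeta}$.*

*(a) If $\zeta<\zeta(\gamma)$, any two models can be ranked on $\mathcal Q_n$.*

*(b) If $\zeta>\zeta(\gamma)$, the models of Example 1 cannot be ranked on $\mathcal Q_n$.*

Fixed misspecification is the case $\gamma=0$. The critical gap is then $n^{-\min\{1/2,\,2s/d\}+o(1)}$.

## 5 Additional topics

### 5.1 The pseudo-true value

**Assumption 5.1.** For known constants $C_1,C_2,\dots$, the derivatives of order $j$ of $\theta\mapsto D(\theta)$ are bounded by $C_j$. In addition, $D(\theta)-D\ge|\theta-\theta_\circ|^2/C_0$.

**Theorem 5.1.** *Let $\vartheta=\min\{1/2,2s/d\}$ and $\eta>0$. Let the suprema below range over distributions that satisfy Assumptions 2.1, 3.1 and 5.1.*

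*(a) For any model there is an estimator with $\sup_PP(|\widehat\theta-\theta_\circ|>n^{-\vartheta+\eta})\to0$.*

*(b) For model $M_1$ of Example 1, every sequence of data-dependent probability distributions $\pi_n$ on $\Theta$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_P\ \mathbf E^P\pi_n\big(|\theta-\theta_\circ|>n^{-\vartheta-\eta}\big)\ge\tfrac12 .
$$

Part (b) covers point estimators, and ETEL posteriors with any prior, any basis and any number of moments. It does not contradict the misspecified BvM theorem of Chib, Shin and Simoni (2022), whose pseudo-true value is defined through the expanded moments. It shows that, for $s<d/4$, no such theorem can hold uniformly for the pseudo-true value of the CM model itself.

### 5.2 Marginal likelihoods

On the staircase, $\widehat D_k$ uses polynomially more moments than observations. The ETEL is not available there, because the convex hull of $n$ points in dimension at least $n$ has empty interior.

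Keeping $K<n$ can discard all the relevant information. In Example 1, expand both models with the indicators of the same $K<n$ cells. Let $Z_2$ be uniform, and let $\mathbf E[Y\mid Z_2]$ be a smooth bump with mean zero and height of order $K^{-s/d}$ in each cell. Draw $Z_1$ uniformly from the cell containing $Z_2$. Then $M_1$ is correct, while $D_2\asymp K^{-2s/d}\ge n^{-2s/d}$. Yet the two models have identical expanded moments, and hence identical marginal likelihoods under a common prior.

The estimators of Section 3 can themselves be used through a quasi-marginal likelihood. Give each point of $\Theta_n$ a prior mass $\pi(\theta)\ge cn^{-d_\theta}$. Then
$$
-\frac1n\log\sum_{\theta\in\Theta_n}\pi(\theta)\,e^{-n\widehat D(\theta)}=\min_{\Theta_n}\widehat D(\theta)+O\Big(\frac{\log n}n\Big),
$$
and the same holds for $\widehat D_k$. The remainder is negligible at all the scales in Theorems 4.1(a) and 4.2(a). Ranking by this quantity therefore attains both limits.

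## 6 Conclusion

We have found when the less misspecified of two CM models can be identified from a sample. If $s\ge d/4$, ranking at a fixed ratio is as easy as detecting misspecification. If $s<d/4$, the two tasks are separated by infinitely many phases, each with an exact critical ratio, and the pseudo-true value is no longer uniformly estimable at the parametric rate.

These are minimax results, and the least favorable distributions vary with $n$. We have assumed bounded moment functions and known constants $(s,a,b)$. The boundary cases $\gamma=\gamma_k$ and $R=R_k$, and the $n^{o(1)}$ factors in Theorems 4.2 and 5.1, are not determined here.

## Appendix A: Upper bounds

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $K$, $\theta$ or $P$.

We use the following fact twice. If $B$ independent estimates each have root mean squared error at most $\sigma$, then their median is within $2\sigma$ of the target, except with probability at most $e^{-B/8}$. This follows from the inequalities of Markov and Hoeffding. With our choice of $B$, such bounds hold simultaneously on $\Theta_n$ with probability $1-O(n^{-2})$.

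### A.1 The quadratic approximation

Fix $\theta$. Write $u=\lambda_\theta(Z)'\rho$, $V=\mathbf Eu^2$ and $\bar u=\operatorname{ess\,sup}|u|\le C$. By Assumption 2.1(b), $V\asymp\int|\lambda_\theta|^2$. Since a Hölder ball is equicontinuous, $\bar u\to0$ uniformly as $V\to0$.

**Lemma A.1.** *Under Assumption 2.1,*
$$
cV\le D(\theta)\le CV,\qquad |D(\theta)-V/2|\le C\bar uV, \tag{A.1}
$$
$$
e^{-\bar u}\sqrt V-CK^{-s/d}\le(\mu'\Omega^{-1}\mu)^{1/2}\le e^{\bar u}\sqrt V. \tag{A.2}
$$

*Proof.* By (2.1), $\mathbf E[ue^u]=0$. Hence
$$
-\mathbf Eu=\mathbf E[u(e^u-1)]=V+O(\bar uV),\qquad 
\mathbf Ee^u-1=\mathbf E[e^u-1-ue^u]=-V/2+O(\bar uV).
$$
Since $V\le\bar u^2$ and $\mathbf Ee^u\ge c$, this gives the second claim in (A.1), and also $D(\theta)\le CV$.

Because $u$ is bounded, $D(\theta)=\log\mathbf Ee^{u-\mathbf Eu}\ge c\operatorname{Var}_P(u)$. The density $dQ_\theta/dP$ is bounded above and below, and $u$ has mean zero under $Q_\theta$. Therefore
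$$
V\le C\operatorname{Var}_{Q_\theta}(u)\le C\operatorname{Var}_P(u),
$$
which completes (A.1).

Let $w=e^u-1$, and let $\Pi$ be the projection in $L^2(P)$ on the span of the coordinates of $g$. By (2.1), $\mu=-\mathbf E[gw]$, so $\mu'\Omega^{-1}\mu=\|\Pi w\|^2$. The upper bound in (A.2) follows from $|w|\le e^{\bar u}|u|$.

Taylor expansion of $\lambda_\theta$ in each cell gives $\|u-\Pi u\|\le CK^{-s/d}$. Since $uw\ge e^{-\bar u}u^2$,
$$
e^{-\bar u}V\le\mathbf E[wu]\le\|\Pi w\|\sqrt V+\|w\|\,\|u-\Pi u\| .
$$
Dividing by $\sqrt V$ gives the lower bound. ∎

### A.2 Proofs of Theorems 3.1 and 4.1(a)

*Variance.* The kernel (3.2) is bounded by $CK^{j-1}$, and it vanishes unless all $j$ observations lie in one cell. Each cell has probability at most $C/K$. Hence the conditional expectation of the kernel given any $i$ of its arguments is bounded by $CK^{i-1}$. It vanishes unless these $i$ observations share a cell, which has probability at most $CK^{1-i}$. Its second moment is therefore at most $CK^{i-1}$.

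For $i=1$ we need a better bound. The conditional expectation is then either $g'\Omega^{j-2}\mu$ or a product of two terms of the form $g'\Omega^l\mu$. Each block of $\mu$ has norm at most $CK^{-1/2}$, so $|g'\Omega^l\mu|\le C$. Also $\mathbf E(g'\Omega^l\mu)^2\le C|\mu|^2\le CD(\theta)$ by Lemma A.1. The second moment is thus at most $CD(\theta)$.

Let $n_0=\lfloor n/B\rfloor$. By the variance formula for U-statistics (Hoeffding, 1948), each groupwise estimate of $U(\theta)$ has variance at most
$$
C\Big(\frac{D(\theta)}{n_0}+\sum_{i=2}^k\frac{K^{i-1}}{n_0^i}\Big).
$$
Put $\bar\gamma=\min\{\gamma_2,\gamma_k\}$ and $\delta=n^{-\gamma}$. The sequence $\gamma_i$ is monotone, so $\bar\gamma\le\gamma_i$ for $2\le i\le k$. As $K\asymp n^{\bar\gamma d/(2s)}$, this inequality gives $K^{i-1}/n^i\le Cn^{-2\bar\gamma}$. Since $\gamma<\bar\gamma<1$, we conclude that, with probability tending to one,
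$$
\widehat D_k(\theta)=U(\theta)+o\big(D(\theta)+\delta\big)\quad\text{uniformly on }\Theta_n. \tag{A.3}
$$

*Bias.* By (3.1) and the spectral theorem, $U(\theta)$ lies between $(1\mp\epsilon_k)\,\mu'\Omega^{-1}\mu/2$. Note also that $K^{-2s/d}=o(\delta)$. Fix a large constant $A$, and consider two cases.

- If $D(\theta)\le A\delta$, then $\bar u=o(1)$. Lemma A.1 gives $\mu'\Omega^{-1}\mu/2=D(\theta)+o(\delta)$. By (A.3), $\widehat D_k(\theta)$ lies between $(1\mp\epsilon_k)D(\theta)$, up to $o(\delta)$.
- If $D(\theta)>A\delta$, then Lemma A.1 and (A.3) give $\widehat D_k(\theta)\ge cD(\theta)$ for large $n$, with $c$ independent of $A$. This exceeds $4\delta$ when $A$ is large.

By Assumption 2.1(d), $\min_{\Theta_n}D(\theta)=D+O(1/n)$. Since $D\le2\delta$, minimizing over $\Theta_n$ proves Theorem 3.1.

For Theorem 4.1(a), choose $k$ with $\gamma<\min\{\gamma_2,\gamma_k\}$ and $R_k<R$. When $\gamma<\gamma_*$, every large $k$ will do. Select the model with the smaller $\widehat D_k$. The estimate for the worse model exceeds that for the better one by at least
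$$
D_{\max}\{(1-\epsilon_k)-(1+\epsilon_k)/R\}-o(\delta),
$$
which is positive for large $n$. ∎

For the last claim of Remark 4.1, estimate $f\Sigma_\theta$ from half of the sample by a histogram with about $\log n$ cells. By Hoeffding's inequality, this estimate is consistent uniformly in $z$ and $\theta\in\Theta_n$. Let the $K$ cells refine the histogram, and premultiply $\rho$ by the inverse square root of the estimate. This leaves $\mu'\Omega^{-1}\mu$ unchanged and makes $\Omega=I+o(1)$. The proof above, applied to the other half of the sample with $k=2$ and $p_2=1$, then has relative error $o(1)$.

### A.3 The sieve bias

For a cell $I$, let $P_I$ be $K$ times the restriction of $P$ to $\{Z\in I\}$. Let $g_I$ be $K^{-1/2}$ times the corresponding block of $g$. Then $g_I$ is bounded and has fixed dimension. Define
$$
F_I(\beta)=\int(e^{\beta'g_I}-1)\,dP_I .
$$
On any fixed ball, the Hessian of $F_I$ is bounded below by a positive multiple of the identity.

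**Lemma A.2.** *Let Assumption 2.1 hold and let $K$ be large. Each $F_I$ has a minimizer $\beta_I$, with $|\beta_I|\le C$. Let $v$ be the piecewise polynomial with $v(Z)'\rho=\beta_I'g_I$ on $I$, and put*
$$
D^K(\theta)=\log\mathbf Ee^{v'\rho}-\mathbf E[v'\rho].
$$
*Then $\sup|v-\lambda_\theta|\le CK^{-s/d}$, and so $D^K(\theta)\to D(\theta)$. If Assumption 3.1 also holds, then $|D^K(\theta)-D(\theta)|\le CK^{-2s/d}$.*

*Proof.* Let $\beta^0$ represent a Taylor polynomial of $\lambda_\theta$ on $I$. It is bounded, and by (2.1),
$$
\nabla F_I(\beta^0)=\int g_I\,(e^{\beta^{0\prime}g_I}-e^u)\,dP_I=O(K^{-s/d}).
$$
Strong convexity near $\beta^0$ gives a minimizer within $CK^{-s/d}$ of $\beta^0$. This proves the first claims.

Put $\Delta=(v-\lambda_\theta)'\rho$. Since $\mathbf E[e^u\Delta]=0$, we have $\mathbf Ee^{u+\Delta}=\mathbf Ee^u+O(K^{-2s/d})$. Let $\tilde\alpha$ be a piecewise Taylor polynomial of $\alpha_\theta$. By the definition of $\alpha_\theta$,
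$$
\mathbf E\Delta=\mathbf E[e^u\Delta\,\alpha_\theta'\rho]
=\mathbf E[(e^{u+\Delta}-e^u)\,\tilde\alpha'\rho]+O(K^{-2s/d}).
$$
The last expectation is zero, by (2.1) and the first-order conditions for the $\beta_I$. ∎

### A.4 Proofs of Theorems 3.2 and 4.2(a)

*A smooth functional in each cell.* Fix an integer $j\ge2$. Let $\mathbb B$ be a closed ball about the origin whose radius exceeds the bound on $|\beta_I|$ by one. Let $\mathcal H$ be an $L^2$-Sobolev space on $\mathbb B$ that embeds in $C^{j+3}(\mathbb B)$.

Let $\mathcal O$ be the open set of $F\in\mathcal H$ such that $\|F\|<C$, the Hessian of $F$ has eigenvalues larger than $c$ on $\mathbb B$, and the minimizer $\beta(F)$ is interior. For suitable known constants, $\mathcal O$ contains a ball of fixed radius $r_0$ around every $F_I$. On $\mathcal O$ define
$$
\Phi_1(F)=F(\beta(F))-F(0),\qquad \Phi_2(F)=-\beta(F)'\nabla F(0).
$$
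Then
$$
D^K(\theta)=\log\Big(1+\frac1K\sum_I\Phi_1(F_I)\Big)+\frac1K\sum_I\Phi_2(F_I). \tag{A.4}
$$

Let $\Phi$ denote either functional. Implicit differentiation of $\nabla F(\beta(F))=0$ shows that the derivatives of $\Phi$ up to order $j+1$ are bounded on $\mathcal O$. In particular,
$$
\Phi_1^{(1)}(F)[G]=G(\beta)-G(0),\qquad 
\Phi_2^{(1)}(F)[G]=-\beta^{(1)}(F)[G]'\,\nabla F(0)-\beta'\nabla G(0).
$$
Since $|\nabla F(0)|\le C|\beta(F)|$, it follows that $\|\Phi^{(1)}(F_I)\|\le C|\beta_I|$.

*The estimator.* Let each of the $B$ groups consist of $j+1$ parts, whose sizes are independent Poisson variables with mean $n_1=n/\{2B(j+1)\}$. The total size exceeds $n$ with exponentially small probability, and we may ignore this event. The data in different cells are now independent.

Put $M=n_1/K$, which will tend to infinity. For part $i=0,\dots,j$, let $\widehat F^i$ be $M^{-1}$ times the sum of the functions $\beta\mapsto e^{\beta'g_I}-1$ over the observations of that part in cell $I$. These are independent unbiased estimates of $F_I$.

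Each sum has a Poisson number of terms, with mean of order $M$, and the terms are bounded in $\mathcal H$. Apply the Marcinkiewicz–Zygmund inequality in Hilbert space given the number of terms, and use the bounds on Poisson central moments. With $e_I=\max_i\|\widehat F^i-F_I\|$, this gives
$$
\mathbf Ee_I^{\,l}\le C_lM^{-l/2}\qquad\text{for every }l\ge2. \tag{A.5}
$$
Define
$$
\widehat\Phi_I=1\{\widehat F^0\in\mathcal O\}\sum_{i=0}^j\frac1{i!}\,\Phi^{(i)}(\widehat F^0)\big[\widehat F^1-\widehat F^0,\dots,\widehat F^i-\widehat F^0\big].
$$

By (A.5), $\widehat\Phi_I$ has bounded moments of every order, and the event $\|\widehat F^0-F_I\|\ge r_0$ has probability smaller than any power of $1/M$. Outside that event, the conditional mean of $\widehat\Phi_I$ given $\widehat F^0$ is the Taylor polynomial of $\Phi$ at $\widehat F^0$, evaluated at $F_I$. Hence
$$
|\mathbf E\widehat\Phi_I-\Phi(F_I)|\le CM^{-(j+1)/2}.
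$$
Outside the same event,
$$
\widehat\Phi_I-\Phi(F_I)=\Phi^{(1)}(F_I)[\widehat F^1-F_I]+O(e_I^2+e_I^j).
$$
Therefore $\operatorname{Var}\widehat\Phi_I\le C(|\beta_I|^2/M+M^{-2})$.

*Combining the cells.* By Lemmas A.1 and A.2,
$$
\frac1K\sum_I|\beta_I|^2=\int|v|^2\le C\big(D(\theta)+K^{-2s/d}\big).
$$
Insert the $\widehat\Phi_I$ in (A.4), and truncate the argument of the logarithm at a known positive lower bound for $\mathbf Ee^{v'\rho}$. The resulting groupwise estimate of $D(\theta)$ has root mean squared error at most
$$
C\left\{\sqrt{\frac{D(\theta)}{n_1}}+\frac{\sqrt K}{n_1}+K^{-2s/d}+\Big(\frac K{n_1}\Big)^{(j+1)/2}\right\}.
$$
Take $K\asymp\min\{n^{2d/(4s+d)},n^{1-\eta}\}$ and $j>2/\eta$. Since $\gamma_*<1$, the last three terms are $o(n^{-\gamma_*+\eta})$. Taking medians proves the bound on $\Theta_n$.

For the minimum, use Assumption 2.1(d) together with the inequality
$$
x-A\sqrt x\ge D-A\sqrt D-A^2/4\qquad(x\ge D),
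$$
applied with $A^2\asymp\log n/n$. This proves Theorem 3.2.

In Theorem 4.2(a), both divergences are at most $2\delta_0n^{-\gamma}$. For small $\eta$, both estimation errors are thus $o(n^{-\zeta})$, and the smaller estimate identifies the better model. ∎

### A.5 Proof of Theorem 5.1(a)

Since $\min\{1/2,\gamma_*\}=\vartheta$, Theorem 3.2 gives an estimator with $\max_{\Theta_n}|\widehat D(\theta)-D(\theta)|\le r_n=n^{-\vartheta+\eta/2}$, with probability tending to one. We may assume that $\eta<\vartheta$.

Among the functions that obey the derivative bounds of Assumption 5.1, choose $\widetilde D$ within $r_n$ of $\widehat D$ on $\Theta_n$. Then $\sup_\Theta|\widetilde D(\theta)-D(\theta)|\le Cr_n$. The Landau–Kolmogorov interpolation inequality on the cube bounds the gradient of this difference by $C_l'r_n^{1-1/l}$, for every $l\ge2$. If $\widehat\theta$ minimizes $\widetilde D$, then
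$$
\frac{|\widehat\theta-\theta_\circ|^2}{C_0}\le\{D(\widehat\theta)-\widetilde D(\widehat\theta)\}-\{D(\theta_\circ)-\widetilde D(\theta_\circ)\}\le C_l'r_n^{1-1/l}\,|\widehat\theta-\theta_\circ| .
$$
Take $l$ large. ∎

## Appendix B: Lower bounds

### B.1 Two priors

Choose $a<a'<1<b'<b$. Let $\epsilon_k'$, $p_k'$ and $R_k'$ be the quantities of Section 3.2 for the interval $[a',b']$.

For $k\ge2$, let $a'=x_0<\dots<x_{k-1}=b'$ be the Chebyshev extremal points, so that $1-x_ip_k'(x_i)=(-1)^i\epsilon_k'$. Define weights by
$$
w_i\propto\frac1{x_i^2\prod_{l\ne i}(x_l-x_i)},\qquad\sum_i|w_i|=1,
$$
with a positive constant of proportionality. The sign of $w_i$ is $(-1)^i$. A divided difference of order $k-1$ annihilates polynomials of degree at most $k-2$, so
$$
\sum_iw_ix_i^j=0,\qquad j=2,\dots,k. \tag{B.1}
$$
Let $E_\pm=\sum_{i:\,\pm w_i>0}|w_i|x_i$. By (B.1),
$$
E_+-E_-=\sum_iw_ix_i\{1-x_ip_k'(x_i)\}=\epsilon_k'(E_++E_-).
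$$
Hence
$$
E_+/E_-=R_k'. \tag{B.2}
$$
We also allow $k=1$, with $x_0=w_0=1$. In that case $E_+=1$ and $E_-=0$.

Fix a subcube of $[0,1]^d$ with volume $\nu$ so small that $(1-\nu x)/(1-\nu)\in[a',b']$ for all $x\in[a',b']$. Let $\phi$ be a smooth function supported in its interior, odd under a reflection of the subcube, with $\int\phi^2=1$.

Cut $[0,1]^d$ into three slabs $S_0,S_1,S_2$ of equal volume, and take a grid of $K$ cells that refines them. Each cell $I$ contains a scaled copy of the subcube, which we call its core. Let $\phi_I$ be the corresponding copy of $\phi$, with the same height.

Independently for each cell in $S_1\cup S_2$, draw a type $i$ with probability $|w_i|$, and a fair sign $\xi$. On that cell set
$$
f=\begin{cases}x_i&\text{on the core},\\[2pt] \dfrac{1-\nu x_i}{1-\nu}&\text{elsewhere},\end{cases}
\qquad\qquad
m=\begin{cases}\xi\tau\phi_I&\text{if the cell is active},\\ 0&\text{otherwise}.\end{cases}
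$$
The two priors differ only in which cells are active.

- Under $\Pi_+$, a cell of $S_1$ is active if $w_i>0$, and a cell of $S_2$ is active if $w_i<0$.
- Under $\Pi_-$, these rules are exchanged.

On $S_0$ set $f=1$ and $m=t\phi_0$. Here $\phi_0\ge0$ is a fixed nonzero smooth function supported in the interior of $S_0$, and $t\ge0$ is small. Note that every cell has probability exactly $1/K$.

Draw $Z$ from $f$, and draw $Y\in\{-1,1\}$ with $\mathbf E[Y\mid Z]=m(Z)$. For $j=1,2$, let $Z_j=Z$ if $Z\in S_0\cup S_j$. Otherwise let $Z_j$ be a fresh uniform draw from the slab containing $Z$.

Then $Z_j$ has density $f$ on $S_0\cup S_j$ and density one on the other slab. Since $mf$ integrates to zero over each cell of $S_1\cup S_2$, the regression function of $Y$ on $Z_j$ is $m_j=m\,1_{S_0\cup S_j}$.

We always let $\tau\to0$ and choose $K\asymp\tau^{-d/s}$, with a constant small enough that $\|m_j\|_s\le1$. For model $M_j$,
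$$
\lambda_\theta=\sqrt{1+\theta^2}\,(\operatorname{artanh}\theta-\operatorname{artanh}m_j),\qquad
\Sigma_\theta=1-\frac{2\theta m_j}{1+\theta^2},
$$
and $\alpha_\theta$ is also a smooth function of $(\theta,m_j)$. So Assumptions 2.1(a)–(c) and 3.1 hold for small $t$ and $\tau$. The remaining assumptions are checked in B.3.

Finally, let $e_j=\int_{S_j}m^2f$. By the law of large numbers, under $\Pi_\pm$,
$$
(e_1,e_2)=\frac{\tau^2}3\,(E_\pm,E_\mp)+o_p(\tau^2). \tag{B.3}
$$

### B.2 The priors cannot be distinguished

**Lemma B.1.** *Let $\tau^2\asymp n^{-\gamma'}$ with $\gamma'>\gamma_{k+1}$. Suppose that $k=1$ or $s<d/4$. Then the total variation distance between the distributions of the sample under $\Pi_+$ and $\Pi_-$ tends to zero.*

*Proof.* The data are a fixed randomization of the pairs $(Z,Y)$, so it is enough to consider these pairs. Condition on the cell of every observation. The cell labels have the same distribution whatever the types and signs. Given the labels, different cells are independent under either prior, and the cells of $S_0$ have the same law under both.

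Consider a cell of $S_1$ with $N$ observations $(z_l,y_l)$. The case of $S_2$ is symmetric. Relative to uniform locations and fair signs, the joint density under $\Pi_\pm$ is
$$
L_\pm=\sum_i|w_i|\,G(x_i)\big(1+1\{\pm w_i>0\}\,\Lambda\big).
$$
Here, with $N_0$ the number of observations in the core,
$$
G(x)=x^{N_0}\Big(\frac{1-\nu x}{1-\nu}\Big)^{N-N_0},\qquad
\Lambda=\mathbf E_\xi\prod_{l=1}^N\big(1+\xi\tau\phi_I(z_l)y_l\big)-1 .
$$
Therefore
$$
L_+-L_-=\Lambda\sum_iw_iG(x_i).
$$
If $N_0\le1$, then $\Lambda=0$. If $N_0\ge2$, then $G$ is a linear combination of $x^2,\dots,x^N$. By (B.1), it follows that $L_+=L_-$ whenever $N\le k$.

For general $N$ and small $\tau$, we have $|\Lambda|\le C2^N\tau^2$, $G(x_i)\le b^N$ and $L_\pm\ge(a/2)^N$. The squared Hellinger distance for the cell is thus at most $C^N\tau^4$. Squared Hellinger distance is subadditive over independent cells. Also, a given cell contains $N$ observations with probability at most $(n/K)^N/N!$. Averaging over the labels, the squared Hellinger distance for the whole sample is at most
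$$
K\tau^4\sum_{N>k}\frac{(Cn/K)^N}{N!}.
$$
If $s<d/4$, then $\gamma'>2s/d$, so $K\ge n$ for large $n$. The bound is then at most $C\tau^4n^{k+1}/K^k$. The exponent of $n$ in this expression is $k+1-\gamma'\{2+kd/(2s)\}$, which is negative because $\gamma'>\gamma_{k+1}$.

If $k=1$, then $L_-=1$ and $L_+=1+\Lambda$. The $\chi^2$ distance for the cell equals $\sum_{l\ge1}\binom N{2l}\tau^{4l}$, and its expectation over $N$ is at most $\cosh(n\tau^2/K)-1$. Since $\gamma'>\gamma_2$, we have $n^2\tau^4/K\to0$. The sum over the $K$ cells therefore tends to zero, for every $s$. ∎

### B.3 The divergences

Let $\mathrm{kl}(\theta,m)$ be the Kullback–Leibler divergence of the law on $\{-1,1\}$ with mean $\theta$ from the law with mean $m$. Put
$$
\psi(\theta,m)=e^{-\mathrm{kl}(\theta,m)}=\psi(\theta,0)\,e^{\theta\operatorname{artanh}m}\sqrt{1-m^2}.
$$
Substituting $\lambda_\theta$ in (2.2) gives
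$$
D_j(\theta)=\log\mathbf E\psi(\theta,m_j)+\mathbf E\big[(m_j-\theta)(\operatorname{artanh}m_j-\operatorname{artanh}\theta)\big]. \tag{B.4}
$$
This is smooth in $\theta$, with uniformly bounded derivatives of each order. Its second derivative equals one when $\theta=0$ and $m_j=0$. We fix $\bar\theta$ so small that the second derivative is at least $1/2$ whenever $|\theta|,|m_j|\le\bar\theta$. Assumptions 2.1(d) and 5.1 follow.

Let $D^0(\theta)$ and $\Psi(\theta)$ be the values of $D_j(\theta)$ and $\mathbf E\psi(\theta,m_j)$ when $\tau=0$. They are the same for both models, and they are smooth even functions of the pair $(t,\theta)$. Up to terms of order four in $(t,\theta)$,
$$
D^0(\theta)=-\log\Psi(\theta)=\tfrac12\int(t\phi_0-\theta)^2 .
$$
Let $v_0=\int\phi_0^2-(\int\phi_0)^2>0$. For small $t$, the minimizer $\theta^0$ and the minimum $\kappa$ of $D^0$ are smooth functions of $t$, with
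$$
\theta^0(t)=t\int\phi_0+O(t^3),\qquad\kappa(t)=\tfrac12v_0t^2+O(t^4). \tag{B.5}
$$

On $S_j$, the values of $m$ are symmetrically distributed under $f$. Expanding (B.4) in these values therefore gives
$$
D_j(\theta)=D^0(\theta)+e_jH(\theta)+O(\tau^4),\qquad 
H(\theta)=1-\frac{(1-\theta^2)\,\psi(\theta,0)}{2\Psi(\theta)},
$$
and the remainder is also $O(\tau^4)$ after differentiation in $\theta$. By strong convexity, the divergence and the pseudo-true value of $M_j$ satisfy
$$
D_j=\kappa(t)+e_jH(\theta^0)+O(\tau^4),\qquad
\theta_{\circ,j}=\theta^0-e_j\,\frac{H'(\theta^0)}{(D^0)''(\theta^0)}+O(\tau^4). \tag{B.6}
$$
Now $\log\{(1-\theta^2)\psi(\theta,0)\}=-\frac32\theta^2+O(\theta^4)$ and $(\log\Psi)'(\theta^0)=O(t^3)$. Hence
$$
H(\theta^0)=\tfrac12+O(t^2),\qquad H'(\theta^0)=\tfrac32\,t\int\phi_0+O(t^3). \tag{B.7}
$$

In each proof below, the two priors give probability tending to one to the relevant set of distributions, and they call for opposite decisions. When the two distributions of the sample merge in total variation, the two average error probabilities sum to at least $1-o(1)$. The worst-case error is then at least $1/2-o(1)$.

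**Proof of Theorem 4.1(b).** If $\gamma>\gamma_2$, take $k=1$. If $\gamma_{k+1}<\gamma<\gamma_k$, take this $k$, and choose $a'$ and $b'$ so close to $a$ and $b$ that $R_k'>R$.

Set $t=0$ and $\tau^2=9n^{-\gamma}/E_+$. By (B.3), (B.6) and (B.7), under $\Pi_+$,
$$
(D_1,D_2)=\tfrac32n^{-\gamma}\,(1,\ E_-/E_+)+o_p(n^{-\gamma}).
$$
Under $\Pi_-$ the two coordinates are exchanged. The ratio $E_-/E_+$ is zero if $k=1$, and it equals $1/R_k'$ otherwise, by (B.2). So both priors concentrate on $\mathcal Q_n$, and they order the models in opposite ways. Lemma B.1 completes the proof. ∎

**Proof of Theorem 4.2(b).** Choose $t$ with $\kappa(t)=\frac32\delta_0n^{-\gamma}$, so that $t\asymp n^{-\gamma/2}$.

Suppose first that $\zeta>\gamma_*$. Take $\tau^2=n^{-\gamma'}$ with $\gamma_*<\gamma'<\zeta$. Let $k=1$ if $s\ge d/4$, and otherwise take $k$ so large that $\gamma_{k+1}<\gamma'$. By (B.3), (B.6) and (B.7), under $\Pi_\pm$ we have
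$$
\pm(D_1-D_2)\ge c\tau^2\ge n^{-\zeta}
$$
with probability tending to one. Since $\tau^2=o(n^{-\gamma})$, both priors concentrate on $\mathcal Q_n$. Lemma B.1 applies.

Suppose next that $\zeta>(1+\gamma)/2$. Take $f=1$ everywhere and $m=0$ on $S_0$. Place translates of $\phi_0$ in $S_1$ and $S_2$, with amplitudes either $(t+h,t)$ or $(t,t+h)$, where $h=n^{-1/2}/\log n$. The Kullback–Leibler divergence between the two sample distributions is $O(nh^2)=o(1)$. The two distributions order the models in opposite ways. By (B.5), the gap is
$$
\kappa(t+h)-\kappa(t)\ge cth\ge n^{-\zeta}.
$$
Since $h=o(t)$, both distributions belong to $\mathcal Q_n$. ∎

**Proof of Theorem 5.1(b).** A draw from $\pi_n$ is a randomized estimator. It is therefore enough to find two indistinguishable priors under which $\theta_\circ$ concentrates on sets whose distance is of larger order than $n^{-\vartheta-\eta}$.

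If $s<d/4$, fix a small $t>0$, so that $H'(\theta^0)\ne0$ by (B.7). Take $\tau^2=n^{-\gamma'}$ with $\gamma'=2s/d+\eta/2$, and take $k$ with $\gamma_{k+1}<\gamma'$. By (B.3) and (B.6), the values of $\theta_{\circ,1}$ under $\Pi_+$ and $\Pi_-$ are separated by $c\tau^2$. Lemma B.1 applies.

If $s\ge d/4$, take $f=1$ and $\tau=0$, and compare the amplitudes $t$ and $t+h$ on $S_0$, with $h=n^{-1/2}/\log n$. The two sample distributions merge, and by (B.5) the pseudo-true values differ by at least $ch$. ∎

### B.4 A known design with a rough variance

Multiply the moment function of Example 1 by an observed variable $X_0\in\{0,\sqrt b\}$. Draw $f$ and $m$ as in B.1, with $t=0$. Now let $Z$ be uniform, and let $P(X_0\ne0\mid Z)=f(Z)/b$. Let $Y$ have conditional mean $m(Z)$ if $X_0\ne0$, and zero otherwise. Construct $Z_1$ and $Z_2$ as before. Their joint law is known, and each is uniform.

The product of the design density and the conditional second moment is the same as in B.1. The tilting function is divided by $\sqrt b$. Thus Assumption 2.1 holds. For small $\theta$ we have $V=(1+o(1))(e_j+\theta^2)/b$, and $V\asymp e_j+\theta^2$ on all of $\Theta$. So (A.1) gives $D_j=(1+o(1))e_j/(2b)$.

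In Lemma B.1, $G$ is again a product of $N$ factors that are affine in $x$ and bounded above and below. The term $\Lambda$ vanishes unless two observations in the core have $X_0\ne0$, and in that case $x^2$ divides $G$. The proofs of Lemma B.1 and Theorem 4.1(b) therefore apply, with $\tau^2$ multiplied by $b$.
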